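\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{SubOptGap}}
\newcommand{\perr}{\varepsilon_{\mathrm{Pess}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Reward-Shaping Proof of Convergence for\\ Pessimistic Offline Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) often pairs a pessimistic critic with a
behavior cloning penalty. The main theorem behind the SCORE algorithm of Deng
et al.\ says that, when the penalty is annealed, the best of $K$ iterates is
optimal up to $O(K^{-1/2})$ and the uncertainty along an optimal policy. We
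give a short proof that needs no suboptimality decomposition and no regret
bound. Each update adds a shaped reward to the log-policy, so the critic's
values cancel when two policies are compared. The proof gives an absolute
constant, and it bounds the last iterate as well as the best one. The
published statement needs one correction: its proximal coefficient must be
replaced by the reciprocal. A three-state example shows that the statement is
false as printed.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) looks for a good policy in a fixed
dataset. A learner in this setting cannot test an action whose value it has
overestimated, and pessimism guards against such actions by subtracting an
uncertainty penalty~\cite{jin}. The SCORE algorithm of Deng et
al.~\cite{score} adds a behavior cloning penalty whose weight decays
geometrically. Its guarantee~\cite[Theorem~3.3]{score} is stated for an
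idealized iteration, offline proximal optimization (OPO).

The original proof follows the usual plan for pessimistic actor-critic
methods~\cite{xie,zanette,li}. It splits the gap of every iterate into an
optimization error and two Bellman errors, bounds the optimization errors by
an online regret argument, and averages over the iterates. Annealing adds a
further step, in which the log-policy is expanded as a nested sum of all
earlier critics.

In this paper, we bound a single iterate directly. An OPO update adds to the
log-policy a slightly lowered reward and a shaping term, and a shaping term
has the same return under every policy~\cite{ng}. We evaluate the update under
an optimal policy and under the final iterate, and subtract. What remains is a
scalar recursion driven by the gap we want to bound. The proof consists of
this cancellation, Hoeffding's lemma, the nonnegativity of KL divergence, and
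two one-line inductions. It uses no lemma from~\cite{score}.

We have to change the statement in one place. It sets the coefficient
$\eta_k+\lambda_k$ to $\sqrt{\zeta/K}$, whereas that value belongs to the step
size $(\eta_k+\lambda_k)^{-1}$. With this correction, we prove the claimed
bound for every $K$, with the same $\zeta$ and the same uncertainty term
(Theorem~\ref{thm:score}). Without it, the bound is false even for exact
critics (Proposition~\ref{prop:printed}).

\section{Preliminaries}

This section fixes the model, records three elementary facts, and describes
the iteration and its critic.

\subsection{The Regularized Offline RL Problem}

We work in an MDP with measurable state and action spaces, transition kernel
$P$, bounded reward $r$, discount $\gamma\in(0,1)$, and initial state $s_0$.
Write $H=(1-\gamma)^{-1}$ and $(PV)(s,a)=\EE_{s'\sim P(\cdot|s,a)}[V(s')]$.
Let $\pi_0$ be the behavior policy. For a policy $\pi$ and a function $f$, put
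\[
J_\pi(f)=\EE_\pi\Bigl[\sum_{t\ge0}\gamma^t f(s_t,a_t)\Bigm|s_0\Bigr],
\qquad
D(\pi)=J_\pi\bigl(\kl(\pi\|\pi_0)\bigr),
\]
where the divergence is a function of the state. The value of $\pi$ at
regularization level $\lambda\ge0$ is
\[
V_\lambda^\pi(s_0)=J_\pi(r)-\lambda D(\pi),
\]
and $V_\lambda^*(s_0)$ is its supremum over $\pi$. If $\pi^*$ is optimal for
the unregularized MDP, then $V_\lambda^*(s_0)\le J_{\pi^*}(r)$. For iterates
$\pi_k$ and levels $\lambda_k$, the quantity studied in~\cite{score} is
\[
\gap(K)=\min_{0\le k<K}
\bigl(V_{\lambda_k}^*(s_0)-V_{\lambda_k}^{\pi_k}(s_0)\bigr).
\]

\subsection{Elementary Facts}

First, for a bounded function $V$ of the state, the discounted sum telescopes:
\begin{equation}\label{eq:shape}
J_\pi(\gamma PV-V)=-V(s_0)\qquad\text{for every policy }\pi.
\end{equation}
Second, if $\log(\pi'/\pi_0)$ is bounded, then $\kl(\pi\|\pi')\ge0$ gives
\begin{equation}\label{eq:gibbs}
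J_\pi\bigl(\log(\pi'/\pi_0)\bigr)\le D(\pi),
\qquad\text{with equality when }\pi=\pi'.
\end{equation}
Third, a random variable $X$ with values in an interval of length $b$
satisfies
\begin{equation}\label{eq:hoeff}
0\le\log\EE[e^X]-\EE[X]\le b^2/8.
\end{equation}
The upper bound is Hoeffding's lemma~\cite{hoeffding}. Both bounds follow from
Taylor's formula for $t\mapsto\log\EE[e^{tX}]$, whose second derivative is the
variance of a law on that interval and so lies in $[0,b^2/4]$.

\subsection{Proximal Updates and Pessimism}

\noindent\textbf{Policy Improvement.}
OPO starts at $\pi_0$. Given a critic $Q_k$, it maximizes
$\langle Q_k,\pi\rangle-\lambda_k\kl(\pi\|\pi_0)-\eta_k\kl(\pi\|\pi_k)$ at each
state, where $\langle\cdot,\cdot\rangle$ integrates over actions and
$\eta=\eta_k+\lambda_k>0$ does not depend on $k$. With
$\ell_k=\log(\pi_k/\pi_0)$, the maximizer is
\begin{equation}\label{eq:opo}
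\pi_{k+1}\propto\pi_k\exp\bigl((Q_k-\lambda_k\ell_k)/\eta\bigr).
\end{equation}
This is the update analyzed in~\cite[Appendix~A]{score}. The linear
parameterization that connects it to SCORE is not needed here.

\smallskip
\noindent\textbf{Policy Evaluation.}
The regularized state value of the critic is
$V_k=\langle Q_k-\lambda_k\ell_k,\pi_k\rangle$. Let $U(s,a)\ge0$ be the
uncertainty quantifier.

\begin{assumption}[Pessimistic Critics]\label{ass:pess}
On an event $\mathcal E$ of probability at least $1-\xi$, the following hold
at every state-action pair for $0\le k<K$:
\begin{equation}\label{eq:pess}
|Q_k|\le H,\qquad r-2U\le Q_k-\gamma PV_k\le r.
\end{equation}
\end{assumption}

These are the conditions under which the original proof operates. The first is
its normalization of the critics. The second follows by subtraction from the
pessimistic equation $Q_k=\widehat{\mathcal B}Q_k-U$ and the bound
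$|\widehat{\mathcal B}Q_k-\mathcal BQ_k|\le U$
of~\cite[Assumption~3.2]{score}. Here $\widehat{\mathcal B}$ is the empirical
version of the backup $\mathcal BQ_k=r+\gamma PV_k$. The preliminaries
of~\cite{score} use the same symbol for the optimality operator; we follow the
meaning it has in the proof of the theorem (Lemmas~A.1 and~A.3 there).

All our arguments are deterministic on $\mathcal E$. On that event,
\eqref{eq:opo} shows inductively that each $\ell_k$ and $V_k$ is bounded.

\section{Reward Shaping for Offline Proximal Optimization}

Section~\ref{sec:example} shows the idea in a problem with one state.
Section~\ref{sec:results} states the results, which are proved in
Appendices~\ref{app:proofs} and~\ref{app:printed}.

\subsection{A Motivating Example}\label{sec:example}

Take one state, exact critics, and $\lambda_k=0$. Then $\eta\ell_n$ equals $nr$
plus a constant. The constant disappears when two policies are compared, so
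for every $\pi$,
\[
n\langle r,\pi-\pi_n\rangle
=\eta\langle\ell_n,\pi\rangle-\eta\langle\ell_n,\pi_n\rangle
\le\eta\,\kl(\pi\|\pi_0).
\]
This bounds the gap of $\pi_n$ without reference to how the earlier iterates
performed. In an MDP, the constant becomes a shaping term $\gamma PV-V$, and
\eqref{eq:shape} removes it in the same way.

\subsection{Theoretical Results}\label{sec:results}

\noindent\textbf{Convergence Analysis.}
The argument applies to any iterate and any comparator.

\begin{theorem}\label{thm:main}
Suppose $\eta\ge\lambda_0\ge\lambda_1\ge\cdots\ge0$ and $k\lambda_k\le L$ for
$0\le k<K$. On $\mathcal E$, for every $1\le n\le K$ and every policy $\pi$,
\begin{equation}\label{eq:main}
J_\pi(r)-V_{\lambda_n}^{\pi_n}(s_0)
\le 2J_\pi(U)+\frac{2H^3}{\eta}+\frac{(\eta+L)D(\pi)}{n}.
\end{equation}
\end{theorem}

The theorem of~\cite{score} follows by substituting its parameters. For
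$\alpha\in(0,1)$, these are
\[
\zeta=\bigl(1+\alpha^4(1-\alpha)^{-4}\bigr)^2D(\pi^*),
\qquad
\perr=2J_{\pi^*}(U).
\]
We take $0<\zeta<\infty$, so that the schedule is defined.

\begin{theorem}[Theorem 3.3 of Deng et al., Corrected]\label{thm:score}
Let $K\ge1$, $\lambda_k=\alpha^k$, and
$(\eta_k+\lambda_k)^{-1}=\sqrt{\zeta/K}$. Under Assumption~\ref{ass:pess},
with probability at least $1-\xi$,
\[
\gap(K)\le 6(1-\gamma)^{-3}\sqrt{\zeta/K}+\perr.
\]
If $K\ge\max\{2,\zeta\}$, the gap of the last iterate $\pi_{K-1}$ obeys the
same bound.
\end{theorem}

The last assertion is useful offline, where the learner cannot run its
iterates to find the best one. Since the comparator in~\eqref{eq:main} is
arbitrary, one may also measure divergence and uncertainty along the optimal
policy of the regularized MDP.

\smallskip
\noindent\textbf{The Printed Schedule.}
The original proof arrives at the bound
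\[
\frac{\eta D(\pi^*)}{K}
+\frac{\bigl(1+\alpha^4(1-\alpha)^{-4}\bigr)^2H^3}{\eta}+\perr
\]
and then sets $\eta=\sqrt{\zeta/K}$. This makes the middle term grow like
$\sqrt K$. It also makes $\eta_0$ negative once $K>\zeta$. No other proof can
justify this choice.

\begin{proposition}\label{prop:printed}
For every $\gamma\in(0,1)$, there are an MDP with three states and two
actions, a behavior policy, and a constant $c>0$ with the following property.
With exact critics, $U=0$, $\lambda_k=2^{-k}$, and
$\eta_k+\lambda_k=\sqrt{\zeta/K}$, Assumption~\ref{ass:pess} holds and
$\perr=0$, but $\gap(K)\ge c$ for infinitely many $K$.
\end{proposition}

\section{Related Work}

Earlier analyses relevant to ours are of two kinds: those based on regret, and
those based on the form of the iterates. The regret approach runs an experts
algorithm at every state~\cite{evendar}. Deng et al.~\cite{score} combine the
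decomposition of Cai et al.~\cite{cai} with the pessimism lemma of Jin et
al.~\cite{jin}. Xie et al.~\cite{xie} and Zanette et al.~\cite{zanette} treat
the update with $\lambda_k=0$ and bound a mixture of the iterates. The most
economical version we know is that of Li et al.~\cite[Section~3]{li}, which
joins a generalized performance difference lemma to a state-wise regret bound.
It also has $\lambda_k=0$. Covering a regularizer takes an additional
argument, for example the three-point analysis of Lan~\cite{lan}. Our proof
keeps the one-step estimate~\eqref{eq:hoeff}, which is standard for
exponential weights. It replaces the decomposition, the regret bound, and the
averaging by one scalar recursion, which already includes the annealed
penalty.

The second kind is closer to our method. M\"uller and Cayci~\cite{muller} show
that the exact natural gradient flow passes through the optimal policies of
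KL-regularized MDPs, and they obtain a $1/t$ rate from this property. Our
argument can be seen as a discrete version that allows pessimistic critics and
annealing. Vieillard et al.~\cite{vieillard} show that KL-regularized value
iteration averages its errors, and they propagate the average under the
optimal and the current policy. Barua and Khodadadian~\cite{barua} prove
last-iterate bounds for a backward-sweep natural policy gradient method with a
generative model.

Several individual ideas are also borrowed. Identity~\eqref{eq:shape} is the
potential-based shaping of Ng et al.~\cite{ng}, and Rafailov et
al.~\cite{rafailov} read the log-ratio of a soft optimal policy as a shaped
reward. Zanette et al.~\cite{zanette} absorb critic errors into the reward.
The use of an iterate as a comparator is familiar from stochastic gradient
descent~\cite{shamir}. Chen et al.~\cite{chen} pair a bounded log-ratio with a
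Hoeffding-type estimate in KL-regularized games. What we add is the recursion
\eqref{eq:drift}, the resulting proof of Theorem~\ref{thm:score}, and the
counterexample to the printed schedule.

\section{Conclusion}

We have derived the convergence guarantee behind SCORE from the observation
that its updates accumulate shaped rewards. With the proximal coefficient
corrected, the guarantee holds with an absolute constant and extends to the
last iterate. Like the original analysis, ours assumes the exact
update~\eqref{eq:opo} and a valid uncertainty quantifier. It does not
establish these properties for the neural implementation.

\appendices

\section{Theoretical Analysis and Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We use one lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Updates Are Shaped Rewards]\label{lem:shape}
Under the hypotheses of Theorem~\ref{thm:main}, for each $k<K$ there is a
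bounded function $r_k$ such that
\[
\eta\ell_{k+1}-\eta_k\ell_k=r_k+\gamma PV_k-V_k,
\qquad
r-2U-2H^2/\eta\le r_k\le r.
\]
\end{lemma}

\begin{proof}[Proof of the theorem]
Fix $n$ and $\pi$. We may assume that $J_\pi(U)$ and $D(\pi)$ are finite and
that
\[
G=J_\pi(r)-V_{\lambda_n}^{\pi_n}(s_0)-2J_\pi(U)-2H^3/\eta
\]
is positive, since otherwise there is nothing to prove. Define
\[
y_k=J_\pi(\ell_k)-J_{\pi_n}(\ell_k)+D(\pi_n).
\]
Then $y_0\ge0$ because $\ell_0=0$, and $y_n\le D(\pi)$ by~\eqref{eq:gibbs}.

For $k<n$, apply $J_\pi-J_{\pi_n}$ to the identity in Lemma~\ref{lem:shape}.
The terms in $V_k$ cancel by~\eqref{eq:shape}. Using the bounds on $r_k$ and
$\lambda_k\ge\lambda_n$, we get
\begin{equation}\label{eq:drift}
\eta y_{k+1}-\eta_ky_k
=J_\pi(r_k)-J_{\pi_n}(r_k)+\lambda_kD(\pi_n)\ge G.
\end{equation}
It follows by induction that $y_k\ge kG/(\eta+L)$. Indeed,
$\eta_k=\eta-\lambda_k\ge0$ and $k\lambda_k\le L$, so
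\[
\eta y_{k+1}\ge\frac{k(\eta-\lambda_k)+\eta+L}{\eta+L}\,G
\ge\frac{\eta(k+1)}{\eta+L}\,G.
\]
Hence $nG/(\eta+L)\le y_n\le D(\pi)$, which is~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}

\begin{proof}
We work on $\mathcal E$, with $\eta=\sqrt{K/\zeta}$. Let $L=\alpha/(1-\alpha)$,
so that $k\alpha^k\le\sum_{j=1}^k\alpha^j\le L$. Since
$\zeta=(1+L^4)^2D(\pi^*)$, both $D(\pi^*)$ and $LD(\pi^*)$ are at most $\zeta$.

If $K\ge\max\{2,\zeta\}$, then $\eta\ge1=\lambda_0$. Theorem~\ref{thm:main}
with $\pi=\pi^*$ and $n=K-1\ge K/2$ gives
\[
V_{\lambda_n}^*(s_0)-V_{\lambda_n}^{\pi_n}(s_0)
\le\perr+\frac{2H^3}{\eta}+\frac{4\eta\zeta}{K}
=\perr+(2H^3+4)\sqrt{\zeta/K}.
\]

In the two remaining cases, $\pi_0$ already meets the bound. We have
$V_0=\langle Q_0,\pi_0\rangle$, so \eqref{eq:shape} and~\eqref{eq:pess} give
$V_0(s_0)=J_{\pi_0}(Q_0-\gamma PV_0)\le J_{\pi_0}(r)$. Thus
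$\gap(K)\le J_{\pi^*}(r)-V_0(s_0)$. If $K<\zeta$, the same two equations bound
this by $\perr+J_{\pi^*}(Q_0-V_0)\le\perr+2H^2$. If $K=1\ge\zeta$, then
Lemma~\ref{lem:shape}, \eqref{eq:shape}, and~\eqref{eq:gibbs} bound it by
$\perr+2H^3/\eta+\eta J_{\pi^*}(\ell_1)\le\perr+(2H^3+1)\sqrt\zeta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:lemma}

\begin{proof}
Taking logarithms in~\eqref{eq:opo} gives
\begin{equation}\label{eq:log}
\eta\ell_{k+1}=\eta_k\ell_k+Q_k-c_k,
\qquad
c_k=\eta\log\bigl\langle e^{(Q_k-\lambda_k\ell_k)/\eta},\pi_k\bigr\rangle,
\end{equation}
where $c_k$ depends only on the state. Fix a state and write
$\osc f=\sup_af-\inf_af$. We claim that $\lambda_k\osc\ell_k\le2H$. This holds
for $k=0$, and it passes from $k$ to $k+1$ because
\[
\lambda_{k+1}\osc\ell_{k+1}
\le\frac{\eta_k\cdot\lambda_k\osc\ell_k+\lambda_k\osc Q_k}{\eta}
\le\frac{\eta_k+\lambda_k}{\eta}\cdot2H=2H.
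\]
So $Q_k-\lambda_k\ell_k$ takes values in an interval of length $4H$. Its mean
under $\pi_k$ is $V_k$, and~\eqref{eq:hoeff} yields
$0\le c_k-V_k\le2H^2/\eta$. Now set
\[
r_k=Q_k-\gamma PV_k-(c_k-V_k).
\]
The identity in the lemma is~\eqref{eq:log}, and the bounds on $r_k$ follow
from~\eqref{eq:pess}.
\end{proof}

\section{A Counterexample to the Printed Schedule}\label{app:printed}

This appendix only justifies the correction. The convergence proof does not
depend on it.

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
The states are $u=s_0$, $v$, and $w$, the actions are $0$ and $1$, and $\pi_0$
is uniform. At $u$, action $1$ pays $0$ and leads to $v$, while action $0$ pays
$3\gamma/5$ and leads to $w$. At $v$, action $a$ pays $a$ and leads to $w$. The
state $w$ is absorbing and pays $0$. Here $\zeta$ is a positive constant.
One-hot actions and features put this example in the linear parameterization
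of~\cite{score}. Since the MDP is deterministic, a dataset containing all six
state-action pairs has $\widehat{\mathcal B}=\mathcal B$.

Let $Q_k$ be the exact action value of $\pi_k$ at level $\lambda_k$. The
iterates stay uniform at $w$, and $\kl(\pi_k\|\pi_0)\le\log2$ at $v$. Hence
$|Q_k|\le1$, and~\eqref{eq:pess} holds with $U=0$.

\smallskip
\noindent\textbf{Policies with a Constant Gap.}
Call $\pi$ \emph{bad} if $\min\{\pi(1|u),\pi(1|v)\}\le1/2$. For
$\lambda\in[0,1]$, the optimal value at $v$ is at least its value at
$\lambda=1$, which is $\log((1+e)/2)>3/5$. So action $1$ has the strictly
larger optimal action value at both $u$ and $v$. A policy that is optimal from
$u$ must be the softmax of these values at both states, or greedy if
$\lambda=0$. It is therefore not bad. The continuous function
$(\lambda,\pi)\mapsto V_\lambda^*(u)-V_\lambda^\pi(u)$ is thus positive on the
compact set $[0,1]\times\{\text{bad policies}\}$. Let $c>0$ be its minimum
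there. It remains to find infinitely many $K$ for which every iterate is bad.
The policy $\pi_0$ is bad.

\smallskip
\noindent\textbf{Signs of the Log-Odds.}
For $s\in\{u,v\}$, put
\[
z_k=\eta\log\frac{\pi_k(1|s)}{\pi_k(0|s)},\qquad
d_k=Q_k(s,1)-Q_k(s,0),\qquad
p_k=\prod_{j=1}^k\Bigl(1-\frac{\lambda_j}{\eta}\Bigr).
\]
Then $|d_k|\le2$, $d_0(u)=-\gamma/10$, and $d_0(v)=1$. By~\eqref{eq:opo},
$z_0=0$ and $z_{k+1}=(1-\lambda_k/\eta)z_k+d_k$. Provided no $p_k$ vanishes,
\begin{equation}\label{eq:odds}
\frac{z_{n+1}}{p_n}=d_0+\sum_{k=1}^n\frac{d_k}{p_k},\qquad 0\le n<K.
\end{equation}

Take $K=\lceil\zeta4^m/2\rceil$ and $\eta=\sqrt{\zeta/K}$, with $m$ a large
integer. Then $\lambda_j/\eta=\theta2^{m-j}$, where $\theta=2^{-m}/\eta$ tends
to $1/\sqrt2$, so we may assume $\theta\in[2/3,3/4]$. For $j<m$, this gives
$|1-\lambda_j/\eta|\ge2^{m-j}/6$. For $j\ge m$, the factors lie in $(0,1)$ and
have product at least $\kappa=\prod_{i\ge0}(1-\tfrac34\,2^{-i})>0$. With
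$b=2^{m/2}/6$, we obtain $|p_k|\ge b^k$ for $k<m$ and
$|p_k|\ge\kappa b^{m-1}$ for $k\ge m$. Therefore
\[
\sum_{k=1}^{K-1}\frac1{|p_k|}
\le\frac1{b-1}+\frac{K}{\kappa b^{m-1}}\longrightarrow0
\qquad(m\to\infty).
\]
Once this sum is below $\gamma/20$, the right side of~\eqref{eq:odds} is
negative at $u$ and positive at $v$ for every $n<K$. The factor $p_n$ is the
same at both states, so $z_{n+1}(u)$ and $z_{n+1}(v)$ have opposite signs.
Every iterate is then bad, and $\gap(K)\ge c$.
\end{proof}

\end{document}
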